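# A short convergence proof for the modified Perry derivative-free method for solvable Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Dai, Chen and Wen for their modified Perry derivative-free projection method. As in their proof, the mapping is monotone and Lipschitz continuous and has a zero. We exhibit one trial step that the line search must accept, and its size is controlled by the current residual alone. A single telescoping sum then finishes the argument. No boundedness lemma, rejected trial point, subsequence or contradiction is needed. The proof also shows that the line search terminates, and that the whole residual sequence tends to zero unless the method stops at a solution.

**Keywords:** Monotone equations; Derivative-free method; Projection method; Line search; Global convergence.

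**Mathematics Subject Classification** 65H10, 90C25.

## 1. Introduction

This paper concerns the system of equations

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{1.2}$$

Solodov and Svaiter [2] solved (1.1) by repeatedly projecting the iterate onto a hyperplane that separates it from the solutions. Their search directions were of Newton type. Later authors kept the projection and chose directions that need only values of $F$, which suits large problems. Zhang and Zhou [3] used a spectral gradient direction, while Cheng [4] and Li and Li [5] used directions of PRP type. Dai, Chen and Wen [1] adapted the modified Perry direction of Livieris and Pintelas [6]. Their main result, [1, Theorem 3.1], is that the iterates satisfy

$$\liminf_{k\to\infty}\|F(x_k)\|=0. \tag{1.3}$$

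More recent work treats whole families of such methods. Frameworks were given by Gonçalves and Menezes [7], Ou and Li [8], Jin, Wang and Deng [9], and Kimiaei, Shabani and Breuß [10]. The closest short argument that we know is that of Hamiss, Alshahrani and Syed [11]. It concerns a related Perry-type method with a different line search.

The usual analysis bounds the step size from below by examining the last trial point that the line search rejected. For the method of [1], this bound contains the value of $\|F\|$ at the rejected point. One then proves that these values are bounded, shows separately that the trial displacements tend to zero, and derives a contradiction.

Here we examine instead a trial point $z$ so close to $x_k$ that $\|F(z)\|\le 2\|F(x_k)\|$, and we check directly that it passes the test. This gives an explicit decrease of the distance to any solution at every iteration. For solvable problems, summing these decreases proves (1.3) with $\lim$ in place of $\liminf$. The algorithm and the ranges of its parameters are unchanged.

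Section 2 recalls the method and the assumptions. Section 3 contains the complete proof, which relies on no quoted result. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2. Motivation and the algorithm

Write $F_k=F(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. The search direction of [1] is

$$d_0=-F_0,\qquad d_k=-\Big(1+\beta_k^{\rm MP}\frac{F_k^Td_{k-1}}{\|F_k\|^2}\Big)F_k+\beta_k^{\rm MP}d_{k-1}\quad(k\ge1), \tag{2.1}$$

where

$$\beta_k^{\rm MP}=\frac{F_k^T(y_{k-1}-s_{k-1})}{d_{k-1}^T(y_{k-1}+\gamma s_{k-1})}, \tag{2.2}$$

$$s_{k-1}=z_{k-1}-x_{k-1}=\alpha_{k-1}d_{k-1},\qquad y_{k-1}=F(z_{k-1})-F(x_{k-1}).$$

The step size $\alpha_k$ and the point $z_k$ are defined in Algorithm 2.1 below.

Let $P_k=I-F_kF_k^T/\|F_k\|^2$ be the orthogonal projection onto $F_k^\perp$. As in Cheng's two-term method [12], formula (2.1) can be written as

$$d_k=-F_k+P_k\big(\beta_k^{\rm MP}d_{k-1}\big)\qquad(k\ge1). \tag{2.3}$$

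Hence, whenever $d_k$ is defined,

$$F_k^Td_k=-\|F_k\|^2,\qquad \|d_k\|\ge\|F_k\|. \tag{2.4}$$

The following hypotheses are in force from now on.

**Assumption (A)**

(i) $F$ satisfies (1.2).

(ii) For some $L>0$, we have $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) There is a point $\bar x$ with $F(\bar x)=0$.

Condition (iii) is not listed in Assumption (A) of [1], but the proof there uses it through Lemmas 3.2–3.4 of that paper. It cannot be omitted, since a nonzero constant mapping satisfies (i) and (ii) and violates (1.3).

**Algorithm 2.1** (Dai, Chen and Wen [1]).

*Step 0.* Choose $x_0\in\mathbb R^n$, $\beta,\sigma,\gamma>0$ and $\rho\in(0,1)$. Set $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise form $d_k$ from (2.1) and (2.2).

*Step 2.* Take as $\alpha_k$ the largest $t\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-F(x_k+td_k)^Td_k\ge\sigma t\,\|F(x_k+td_k)\|\,\|d_k\|^2. \tag{2.5}$$

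*Step 3.* Put $z_k=x_k+\alpha_kd_k$.

*Step 4.* If $F(z_k)=0$, stop. Otherwise put

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k), \tag{2.6}$$

increase $k$ by one and return to Step 1.

## 3. Global convergence analysis

A Lipschitz constant may be enlarged, and $L$ does not enter the algorithm. We may therefore take $L\ge1/\beta$. Put

$$C=1+\frac{L+1}{\gamma}.$$

In the two lemmas, $k$ is any index that the algorithm reaches with $F_k\neq0$. By induction on $k$, they show that every iteration is well defined.

**Lemma 3.1.** *The direction $d_k$ is well defined, and $\|d_k\|\le C\|F_k\|$.*

*Proof.* This is clear for $k=0$. For $k\ge1$, write $s=s_{k-1}$ and $y=y_{k-1}$. By (2.4) at index $k-1$, we have $s\ne0$. Monotonicity gives $s^T(y+\gamma s)\ge\gamma\|s\|^2>0$. Since $s$ is a positive multiple of $d_{k-1}$, the denominator in (2.2) is positive. Using $\|y\|\le L\|s\|$, we get

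$$\|\beta_k^{\rm MP}d_{k-1}\|=\frac{|F_k^T(y-s)|\,\|s\|}{s^T(y+\gamma s)}\le\frac{L+1}{\gamma}\|F_k\|.$$

The claim follows from (2.3), because $P_k$ does not increase norms. ∎

**Lemma 3.2.** *The step size $\alpha_k$ exists, and*

$$\alpha_k\ge\rho\tau_k,\qquad\text{where}\quad \tau_k=\frac1{C^2(L+2\sigma\|F_k\|)}. \tag{3.1}$$

*Proof.* Since $\tau_k\le1/L\le\beta$, one of the trial steps $t=\beta\rho^i$ lies in $(\rho\tau_k,\tau_k]$. It suffices to show that this $t$ satisfies (2.5). Put $z=x_k+td_k$. By Lemma 3.1,

$$\|F(z)-F_k\|\le Lt\|d_k\|\le L\tau_kC\|F_k\|\le\|F_k\|,$$

so $\|F(z)\|\le2\|F_k\|$. Also, $t\le\tau_k$ is equivalent to $C^{-2}-Lt\ge2\sigma t\|F_k\|$. Hence (2.4) and Lemma 3.1 give

$$-F(z)^Td_k\ \ge\ \|F_k\|^2-Lt\|d_k\|^2\ \ge\ (C^{-2}-Lt)\|d_k\|^2\ \ge\ \sigma t\,\|F(z)\|\,\|d_k\|^2.$$

This is (2.5). ∎

**Theorem 3.1.** *Under Assumption (A), Algorithm 2.1 either stops at a solution of (1.1) or generates an infinite sequence satisfying*

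$$\sum_{k=0}^\infty\left(\frac{\|F_k\|}{L+2\sigma\|F_k\|}\right)^4\le\frac{C^8}{\sigma^2\rho^4}\,\|x_0-\bar x\|^2, \tag{3.2}$$

*with $L\ge 1/\beta$ and $C$ as above. In the latter case $\lim_{k\to\infty}\|F_k\|=0$, and in particular (1.3) holds.*

*Proof.* The algorithm stops only at a zero of $F$, so suppose that it does not stop. Put

$$u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad h_k=u_k^T(x_k-z_k),$$

so that (2.6) reads $x_{k+1}=x_k-h_ku_k$. By (2.5), (2.4) and Lemma 3.2,

$$h_k=-\alpha_ku_k^Td_k\ge\sigma\alpha_k^2\|d_k\|^2\ge\sigma\rho^2\tau_k^2\|F_k\|^2. \tag{3.3}$$

Monotonicity and $F(\bar x)=0$ give $u_k^T(z_k-\bar x)\ge0$, that is, $u_k^T(x_k-\bar x)\ge h_k$. Since $h_k>0$,

$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-2h_ku_k^T(x_k-\bar x)+h_k^2\le\|x_k-\bar x\|^2-h_k^2. \tag{3.4}$$

Summing gives $\sum_k h_k^2\le\|x_0-\bar x\|^2$, and (3.2) follows from (3.3). The terms of the series (3.2) equal $(2\sigma+L/\|F_k\|)^{-4}$. They tend to zero, so $\|F_k\|\to0$. ∎

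The proof of the theorem of [1] is now complete. The following remarks are by-products.

**Remark 1.** By (3.2), for each $\varepsilon>0$ the number of indices with $\|F_k\|\ge\varepsilon$ in an infinite run is at most

$$\frac{C^8\|x_0-\bar x\|^2}{\sigma^2\rho^4}\Big(2\sigma+\frac L\varepsilon\Big)^4 .$$

**Remark 2.** The standard argument of [2] shows that an infinite sequence $\{x_k\}$ converges to a solution. By (3.4) it is bounded, so it has a cluster point $x^*$, and $F(x^*)=0$ by Theorem 3.1. Taking $\bar x=x^*$ in (3.4) shows that $\|x_k-x^*\|$ is nonincreasing. Hence $x_k\to x^*$.

**Remark 3.** The initial trial step was used only through the fact that it is at least $\tau_k$. The proof therefore holds unchanged if the initial step varies with $k$ and never falls below $\beta$. No upper bound on it is needed. The experiments in [1] use variable initial steps of this kind, with lower bound $10^{-4}$.

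## 4. Comparison with earlier proofs

Several ingredients above are known.

- Inequality (3.4) is the projection inequality of Solodov and Svaiter [2].
- Lemma 3.1 is the direction estimate inside the proof of [1, Theorem 3.1], with a factor 2 saved by (2.3).
- The first inequality in (3.3) and the Lipschitz estimate of $-F(z)^Td_k$ appear in [1] and are common in this literature.
- Checking that small steps pass a backtracking test is a classical device. Admissible fixed steps are used in [10], for a test without the factor $\|F(x_k+td_k)\|$.

The simplification lies in how Lemma 3.2 handles that factor. The step size bound in [1] is

$$\alpha_k\ge\min\Big\{\beta,\ \frac{\rho}{L+\sigma\|F(z_k')\|}\,\frac{\|F_k\|^2}{\|d_k\|^2}\Big\},\qquad z_k'=x_k+\rho^{-1}\alpha_kd_k .$$

To use it, the authors need bounds on $\{\|F(z_k')\|\}$ and $\{\|F_k\|\}$, which they quote from Yan, Peng and Li [13]. They then contradict the separately proved limit $\alpha_k\|d_k\|\to0$. The bound (3.1) involves only $\|F_k\|$ and constants, so it can be inserted directly into the projection inequality. All of those intermediate steps disappear.

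The proofs in [9] and [11] treat related algorithms in which the factor $\|F(x_k+td_k)\|$ is clipped to a fixed interval, so that a bound on it is built into the method. The test (2.5) has no clipping. To apply the short argument of [11, Theorem 2] to Algorithm 2.1, one would have to add an estimate of $F$ at the rejected points. Table 1 records the differences. All four proofs use a bound on the directions and the projection inequality.

**Table 1.** Further ingredients of the convergence proofs.

| | [1, Thm 3.1] | [9, Thm 4.1] | [11, Thm 2] | Section 3 |
|---|---|---|---|---|
| Control of the factor in the test | boundedness lemma | clipping | clipping | triangle inequality |
| Analysis of a rejected trial point | yes | yes | yes | no |
| Intermediate limit $\alpha_k\lVert d_k\rVert\to0$ | yes | yes | yes | no |
| Argument by contradiction | yes | yes | no | no |
| Convergent subsequences | no | yes | no | no |

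## 5. Conclusions

For a monotone, Lipschitz continuous mapping that has a zero, the convergence theorem of Dai, Chen and Wen follows from a bound on the direction, one acceptable trial step and one telescoping sum. The same argument shows that the algorithm is well defined and gives the explicit estimate (3.2), so the whole residual sequence tends to zero.

## References

[1] Z. Dai, X. Chen, F. Wen. A modified Perry's conjugate gradient method-based derivative-free method for solving large-scale nonlinear monotone equations. *Applied Mathematics and Computation*, 270 (2015) 378–386.

[2] M.V. Solodov, B.F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In: M. Fukushima, L. Qi (Eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer (1998) 355–369.

[3] L. Zhang, W. Zhou. Spectral gradient projection method for solving nonlinear monotone equations. *Journal of Computational and Applied Mathematics*, 196 (2006) 478–484.

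[4] W.Y. Cheng. A PRP type method for systems of monotone equations. *Mathematical and Computer Modelling*, 50 (2009) 15–20.

[5] Q. Li, D.H. Li. A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA Journal of Numerical Analysis*, 31 (2011) 1625–1635.

[6] I.E. Livieris, P. Pintelas. Globally convergent modified Perry's conjugate gradient method. *Applied Mathematics and Computation*, 218 (2012) 9197–9207.

[7] M.L.N. Gonçalves, T.C. Menezes. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online (2021).

[8] Y. Ou, L. Li. A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numerical Algorithms*, 93 (2023) 1639–1660.

[9] J. Jin, H. Wang, K. Deng. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924 (2024).

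[10] M. Kimiaei, S. Shabani, M. Breuß. Subspace methods for min-max problems. arXiv:2609.17375 (2026).

[11] K. Hamiss, M. Alshahrani, M.N. Syed. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026).

[12] W.Y. Cheng. A two-term PRP-based descent method. *Numerical Functional Analysis and Optimization*, 28 (2007) 1217–1230.

[13] Q.R. Yan, X.Z. Peng, D.H. Li. A globally convergent derivative-free method for solving large-scale nonlinear monotone equations. *Journal of Computational and Applied Mathematics*, 234 (2010) 649–657.
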